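# VERY LARGE NEIGHBORHOODS ARE NECESSARY AND SUFFICIENT FOR A POLYLOGARITHMIC GUARANTEE IN UNIT-DEMAND VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

This paper studies neighborhood search for the vehicle routing problem with one depot, unit demands, vehicle capacity $Q$, an unrestricted fleet, and symmetric distances that obey the triangle inequality. Neighborhoods are defined without reference to the distances. Every feasible solution of this problem is within a factor $Q$ of optimal. We first show that every neighborhood of polynomial size has local optima with ratio $\Omega(Q/\log Q)$, and that a polylogarithmic ratio requires $2^{Q/\mathrm{polylog}\,Q}$ neighbors. We then construct an exponential neighborhood that can be searched exactly in polynomial time. Its local optima are within $O(\log^3 Q)$ of optimal, and within $O(\log^2 Q)$ in the Euclidean plane, however many vehicles are used. Steepest descent reaches these guarantees in $O(Q\log Q)$ moves. The constants are large, and no practical claim is made.

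---

Thompson and Psaraftis (1993) applied cyclic transfers to the vehicle routing problem (VRP), moving demands among many routes at once. The method performed well in their experiments, but it has two theoretical defects. A cyclic $k$-transfer optimal solution can be $m$ times too long, where $m$ is the number of vehicles, and searching the neighborhood is NP-hard. They closed by calling for the study of further neighborhood structures. Their work helped to start the field of very large-scale neighborhood search (Ahuja et al. 2002), and it raises two basic questions. Can any neighborhood for the VRP be both easy to search and reliable in the worst case? Must such a neighborhood be very large?

For one vehicle, small neighborhoods go a long way: for fixed $k$, the $k$-opt method has ratio $O(n^{1/k})$ on $n$ cities (Zhong 2020; see also Chandra, Karloff and Tovey 1999). Exponential size is known to be necessary if every local optimum is to be exactly optimal (Savage, Weiner and Bagchi 1976). Deineko and Woeginger (2000) survey exponential neighborhoods that can be searched in polynomial time, including pyramidal tours and the assignment neighborhood of Sarvanov and Doroshko. De Franceschi, Fischetti and Toth (2006) and Angel, Bampis and Pascual (2008) adapt the assignment idea to the VRP.

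We know of no efficiently searchable VRP neighborhood whose ratio has been shown to grow more slowly than every power of $Q$. Constant ratios are available from constructive methods (Haimovich and Rinnooy Kan 1985; Blauth, Traub and Vygen 2023), and we do not improve on those. Our subject is what local optimality can guarantee.

In this paper we answer both questions for unit demands and an unrestricted fleet. With many vehicles, every neighborhood of polynomial size has local optima that are nearly as bad as a feasible solution can be. On the other hand, one exponential neighborhood has polylogarithmic ratio and can be searched exactly in polynomial time. Its main moves, which we call slot transfers, take some routes apart and redistribute their customers among many others at once. Vehicle loads are bounded by the construction itself, so the search reduces to weighted matching.

Section 1 defines the problem and the neighborhood. Section 2 proves the lower bound for small neighborhoods and the guarantee for ours. Section 3 gives the search algorithm, and Section 4 states what remains open.

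## 1. SLOT TRANSFERS

An instance consists of a depot $0$, a set of $n$ customers, an integer $Q$ with $2\le Q\le n$, and symmetric nonnegative distances $d$ that obey the triangle inequality. A *route* is a closed tour through the depot and at most $Q$ customers. A *solution* is a set of routes, any number of them, that serves each customer once. We write $c(s)$ for the length of a solution $s$ and OPT for the minimum length. Logarithms are to base 2.

A route is at least twice as long as the distance from the depot to any of its customers. This gives the radial bound of Haimovich and Rinnooy Kan,

$$\frac2Q\sum_v d(0,v)\le \mathrm{OPT}. \tag{1}$$

Since $c(s)\le2\sum_v d(0,v)$, every solution satisfies $c(s)\le Q\cdot\mathrm{OPT}$.

A *neighborhood* assigns to each solution $s$ a set $N(s)$ of solutions. This set may depend on $n$, $Q$ and $s$, but not on $d$. Without that restriction, one could declare the output of any approximation algorithm to be a neighbor. A solution is *locally optimal* if it has no shorter neighbor.

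Our neighborhood $\mathcal N$ has two kinds of moves.

### 1.1. Moves Within Routes

Consider a route $v_0,v_1,\dots,v_r$, where $v_0$ is the depot. A tour on the same points is a *narrow reordering* if, for every $t$, at most 22 of its edges join $\{v_0,\dots,v_{t-1}\}$ to the remaining points. With 2 in place of 22, these would be the pyramidal tours. The first kind of move replaces every route by a narrow reordering of it.

### 1.2. Moves Between Routes

We allow *dummy stops*, located at the depot. A route that contains dummies is cut at them into ordinary routes, which does not change its length.

Put $B=256$ and assume $Q\ge20B$. For smaller $Q$ we use no moves between routes. Let $Q'=\lfloor(Q-4)/5\rfloor$, and let $J\ge1$ be the largest integer with $5B\cdot2^{J+1}\le Q$. Choose an integer $\lambda\in[J,2J]$ such that $\lambda+1$ is a power of two, and define

$$p_i=\frac{\lambda+i}{2^{i}(2\lambda+2)}\quad(0\le i<J),\qquad p_J=\frac{\lambda+J+1}{2^J(\lambda+1)}.$$

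These numbers sum to one, and they satisfy

$$p_i\le\Bigl(1-\frac1{3J}\Bigr)\,2p_{i+1}\quad(i<J),\qquad p_J\le2^{1-J}=O(1/Q). \tag{2}$$

A *layout* turns $s$ into fixed routes and movable paths, called *items*. Certain edges are designated as *slots* into which items may be inserted. It is convenient to describe a layout by random choices.

**STEP 1.** Make each route a *guest* with probability $p=2^{-13}$, and a *host* otherwise. Choose $\alpha\in\{1,\dots,B\}$ and $\beta\in\{1,\dots,Q'\}$ uniformly.

**STEP 2.** Cut each host after its $j$th customer whenever $j\equiv\beta\pmod{Q'}$, and close each part through the depot. Every edge of the resulting routes is an *open slot*.

**STEP 3.** For each guest, list $\alpha$ dummies, then its customers in order, then the least positive number of dummies that makes the length of the list a multiple of $B$. Cut the list into *blocks* of $B$ consecutive stops, and each block into consecutive *quadruples*.

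**STEP 4.** Each block draws three independent values: a uniform index $h\in\{1,\dots,B\}$, a *level*, equal to $i$ with probability $p_i$, and one of the following types.

- *Ring*, with probability $59/128$. Close the block into a cycle and delete the edge that enters its $h$th stop. The resulting path is an item, and that stop is its *lead*. Its first two edges are *tree slots*, and its other $B-3$ edges are open slots.
- *Singles*, with probability $53/128$. Every stop is an item and is its own lead.
- *Carriers*, with probability $16/128$. In each quadruple, the stop whose index is congruent to $h$ modulo 4 is the lead. The half of the quadruple that contains the lead is a two-stop item, called a *carrier*. The other half is the carrier's *pair*.

Full independence is not needed. We require that the guest labels be pairwise independent, that the draws of the blocks be 4-wise independent, and that these two families, $\alpha$ and $\beta$ be mutually independent. Polynomials of degree at most one and at most three over a field of characteristic two provide such families (Joffe 1974; Alon, Babai and Itai 1986). The probabilities of the labels and draws are dyadic with polynomially bounded denominators, so a field of polynomial size suffices. Each solution therefore has polynomially many layouts.

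A *slot transfer* is any solution obtained from a layout by the following rules.

1. Each pair is either inserted together between the two stops of its carrier, or separated into two one-stop items.
2. Each one-stop item and each carrier is inserted into an open slot or forms a route of its own. We call these items *small*.
3. Each ring of level $i$ is inserted into a tree slot of a ring of level $i+1$ or forms a route of its own.
4. No slot receives more than one item. Insertions may be made in either direction.

Every slot transfer is feasible. A small item brings at most four stops, so a part of a host has at most $Q'+4(Q'+1)\le Q$ stops. A ring with the contents of its open slots has at most $5B$ stops. Levels decrease as rings are nested, so a route contains fewer than $2^{J+1}$ rings and hence at most $Q$ stops.

The set $\mathcal N(s)$ consists of the moves of Section 1.1 and the slot transfers of all layouts. It does not depend on $d$.

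The proportions in Step 4 have a simple explanation. A ring may cost twice the length of its block, and each of its edges can absorb one single. Rings and singles in equal numbers therefore only break even. Carriers tip the balance, because a pair can stay with its carrier where the guest's edges are short and leave where they are long.

## 2. WORST-CASE ANALYSIS

We begin by showing that small neighborhoods fail. We then prove two lemmas and use them to analyze $\mathcal N$.

### 2.1. Small Neighborhoods

**Theorem 1.** *Let $K,D\ge2$ be integers, and put $Q=4KD+3$ and $n=6K^2Q$. Suppose that a neighborhood has at most $2^D$ neighbors per solution for these values of $n$ and $Q$. Then some instance has a local optimum of length at least $(K/12)\,\mathrm{OPT}$.*

**Proof.** Put $m=6K^2$ and $k=KD$. Create nodes $(i,j)$ for $1\le i\le m$ and $0\le j\le k+1$, and call $j$ the *layer*. Node $(i,0)$ holds $2k+2$ customers and node $(i,k+1)$ holds $k+1$ customers. These nodes are *heavy*. Every other node is *light* and holds one customer. Let $s$ be the solution whose $i$th route serves $(i,0),\dots,(i,k+1)$ in order. All its routes are full.

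Color each light node independently and uniformly with one of $6K$ colors, and give each heavy node a color of its own. For distinct nodes $x=(i,j)$ and $y=(i',j')$, let

$$w(x,y)=\min\Bigl\{2D,\ |j-j'|+\tfrac1K[i\ne i']+[\,j=j'\text{ and the colors differ}\,]\Bigr\},$$

where brackets denote indicators. This is a metric. Only the last indicator needs checking. If it equals one, then a third node either lies in the same layer and differs in color from $x$ or $y$, or lies in another layer and adds at least 2 through the first term.

Let $d(x,y)$ be $w(x,y)$ plus $D$ for each heavy node among $x$ and $y$. Place the depot at distance $D$ from the light nodes and $2D$ from the heavy ones. The triangle inequality holds because $w\le2D$.

*The optimum.* Serve each heavy node separately, at total cost $8Dm$. Order the light nodes by layer and then by color. The resulting path has length at most $mk/K+6Kk=2Dm$. Cutting it into $m$ routes of $k$ customers adds at most $2Dm$. Hence $\mathrm{OPT}\le12Dm$ for every coloring, whereas $c(s)\ge mk=KDm$.

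*Shorter solutions.* Fix a solution $s'$ with $m'\ge m$ routes. A *visit* is a maximal run of consecutive customers at one node. Let $H\ge2m$ be the number of visits to heavy nodes, and put $u=(m'-m)+(H-2m)$. There are $mk+H-m'\ge m(k+1)-u$ edges between consecutive visits, and $c(s')$ equals their total $w$-length plus $2D(m'+H)$.

Call such an edge *new* unless it joins some $(i,j)$ to $(i,j+1)$. Let $t$ be the number of new edges; it does not depend on the coloring. A new edge is a *hit* if it joins light nodes of the same layer and color. Let $Z$ be the number of hits. An edge that is not new has $w=1$, a hit has $w=1/K$, and every other new edge has $w\ge1+1/K$. Therefore

$$c(s')-c(s)\ge(2D-1)u+t/K-Z. \tag{3}$$

If some edge has $w=2D$, the right side may be increased by $2D-2\ge D$.

Suppose that $u=0$ and that no edge has $w=2D$. Then there are $m$ routes, and no heavy node is split. By capacity, each route contains exactly one node of layer 0, and then exactly one node of layer $k+1$. Each route has $w$-length at least $k+1$, so $c(s')\ge c(s)$.

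In every other case, (3) shows that $c(s')<c(s)$ requires $Z\ge z$, where $z=\lceil\max\{D,t/K\}\rceil$.

The edges of $s'$ that join light nodes of one layer form a forest. They are therefore hits independently, each with probability $1/(6K)$. It follows that

$$\Pr[c(s')<c(s)]\le\binom tz(6K)^{-z}\le\Bigl(\frac{et}{6Kz}\Bigr)^z\le(e/6)^z<2^{-D}.$$

The set $N(s)$ does not depend on the coloring. By the union bound, some coloring makes $s$ locally optimal. ∎

If a neighborhood has polynomial size, we may take $D=O(\log K)$, and the ratio is $\Omega(Q/\log Q)$. This covers all exchanges of a bounded number of edges, including the inter-route moves in Vidal (2022). It also covers any version of these moves that is pruned with the help of the distances. If instead $K$ is a power of $\log D$, the theorem shows that a ratio polylogarithmic in $Q$ requires $2^{Q/\mathrm{polylog}\,Q}$ neighbors. We do not claim these lower bounds for Euclidean distances.

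### 2.2. What Narrow Reorderings Achieve

The next lemma says that, in a route that cannot be improved much, the long edges are spread thinly over small regions. The plan of contracting such regions and extracting an improvement from a dense graph follows the analyses of $k$-opt by Chandra, Karloff and Tovey and by Zhong. The logarithmic potential is a standard device from gossip problems.

**Lemma 1.** *Partition the points of a route into cells of diameter at most $\rho/6$, and let $E$ be a set of its edges, each of length at least $\rho>0$. Then at least one of the following holds.*

*(a) A narrow reordering shortens the route by at least $\rho/2$.*

*(b) One end of each edge of $E$ can be chosen as its base, so that each cell contains the bases of at most $\kappa=O(\log^2Q)$ edges.*

**Proof.** Write the route as $v_0,\dots,v_r$ and put $e_j=v_{j-1}v_j$. We set aside the edge $v_rv_0$, which adds at most one to $\kappa$. Regard $E$ as a multigraph on the cells. It has no loops.

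Let $\kappa_0=1+2(1+\log Q)^2$. Suppose that every subgraph on $M$ cells has at most $\kappa_0M$ edges. Then we can repeatedly remove a cell of degree at most $2\kappa_0$ and base its remaining edges there, which gives (b). Otherwise, after passing to a subgraph, we may assume that $E$ has more than $\kappa_0M$ edges on $M\le2Q$ cells.

*Selecting edges.* For $e_j\in E$ and one of its two cells, the *gap* is $j'-j$, where $e_{j'}$ is the next edge of $E$ at that cell. All but at most $M$ edges have both gaps defined. Classify these edges by the interval $[2^g,2^{g+1})$ that contains the larger gap, and take the largest of the at most $1+\log Q$ classes.

By a random choice, we can color the cells red and blue so that at least a quarter of this class has its larger gap at a red cell and its other end in a blue cell. Call this set $E'$. Then

$$|E'|>\tfrac12M(1+\log Q)\ge\tfrac12M\log M.$$

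*Finding a closed walk.* Call a walk in $E'$ *increasing* if the indices of its edges increase. Process the edges of $E'$ in order. For each cell $x$, let $R(x)$ be the set of cells from which an increasing walk of processed edges reaches $x$. Initially $R(x)=\{x\}$.

Processing an edge between $x$ and $y$ replaces both $R(x)$ and $R(y)$ by their union. If the two sets were disjoint, then $\sum_x\log|R(x)|$ grows by at least 2. This sum never exceeds $M\log M$, so at some edge the sets intersect.

We thus have two increasing walks with the same first cell and the same last cell, exactly one of which contains that edge. We may assume that they share no edge. Indeed, if $f$ is their latest common edge, delete $f$ and everything before it from both. If the remainders start at different ends of $f$, restore $f$ to one of them.

Together the two walks form a closed walk along which the indices rise and then fall. Let $F$ be its edge set.

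*Rebuilding the route.* Delete $F$ from the route. For each two consecutive edges of the closed walk, add a *link* between their ends in the cell where they meet. All degrees are again even.

For each $e_j\in F$, let $e_{j'}$ be the next edge of $E$ at the cell of $v_{j-1}$. Add two copies of a *patch* from $v_{j-1}$ to the end of $e_{j'}$ in that cell. Deleting $F$ cut the path $v_0,\dots,v_r$ into segments, and every segment but the last is now patched to a later one. The multigraph is therefore connected and Eulerian. Its length is less than that of the route by at least $|F|(\rho-3\rho/6)\ge\rho/2$.

It remains to count the edges that leave $\{v_0,\dots,v_{t-1}\}$.

- At most two are edges of the old route.
- A link between $e_j$ and $e_{j'}$, with $j<j'$, leaves the set only if $j\le t\le j'$. This holds for at most two links on the rising part of the closed walk and two on the falling part.
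- The patch of $e_j$ leaves the set only if $t-2^{g+1}<j\le t$. On an increasing walk every second cell is red, and passing through a red cell advances the index by at least $2^g$. Each of the two walks thus has at most four edges in this range, which gives at most 16 copies of patches.

The total is at most 22. Shortcutting an Euler tour increases neither the length nor these counts, and (a) follows. ∎

### 2.3. Matching Along Optimal Routes

The second lemma assigns items to slots when slots are slightly more plentiful in expectation. Its proof uses recursive halving, as is usual for matchings of random points (Ajtai, Komlós and Tusnády 1984).

**Lemma 2.** *Let $V'$ be a set of customers, partitioned into blocks. Each $v\in V'$ holds a random number $X_v$ of requests and a random number $Y_v$ of offers. Suppose that the blocks are 4-wise independent and that each holds at most $B$ requests and offers in total. Suppose also that, for some $\sigma>0$ and $0<\gamma\le1$,*

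$$\sigma\le\mathbb E\,Y_v\le2\sigma,\qquad \mathbb E\,X_v\le(1-\gamma)\,\mathbb E\,Y_v\qquad(v\in V').$$

*Then every request can be sent either to an offer of its own or to the depot, with expected total distance $O(\mathrm{OPT}/\gamma)$.*

**Proof.** For $I\subseteq V'$, put $W_I=\sum_{v\in I}(X_v-Y_v)$ and $\mu=\sum_{v\in I}\mathbb E\,Y_v$. Then $\mathbb E\,W_I\le-\gamma\mu$. The contributions of the blocks are bounded and 4-wise independent. Hence $W_I$ has variance $O(\mu)$ and fourth central moment $O(\mu+\mu^2)$. Using $(x-a)^+\le x^4/a^3$ for $a>0$, we obtain

$$\mathbb E\,W_I^+=\begin{cases}O(\sqrt\mu)&\text{for all }\mu,\\ O\bigl(1/(\gamma^3\mu)\bigr)&\text{for }\mu\ge1.\end{cases} \tag{4}$$

Take an optimal route of length $\ell$ that contains $M$ customers of $V'$. Halve their sequence recursively, as evenly as possible, down to single customers. Working upward, match as many of the remaining requests and offers as possible within each interval. Exactly $W_I^+$ requests remain unmatched in an interval $I$. Those that remain at the top go to the depot.

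A request that is unmatched in $I$ and matched in the parent of $I$ travels no farther than the stretch of the route spanned by that parent. The stretches at one depth are disjoint. The expected distance is therefore at most $2\ell$ times the sum, over all depths, of the largest value of $\mathbb E\,W_I^+$ at that depth.

At depth $j$, every nonempty interval has $\mu$ within a constant factor of $\sigma M2^{-j}$. Apply the first bound in (4) when $\mu\le\gamma^{-2}$, and the second otherwise. Both resulting geometric series sum to $O(1/\gamma)$. Adding over the optimal routes proves the lemma. ∎

### 2.4. The Performance Guarantee

**Theorem 2.** *There are absolute constants $C,\theta>0$ with the following property. For every instance described in Section 1, if $c(s)>C\log^3Q\cdot\mathrm{OPT}$, then $\mathcal N(s)$ contains a solution of length at most $(1-\theta/Q)\,c(s)$. In particular, every local optimum has length at most $C\log^3Q\cdot\mathrm{OPT}$. For points in the Euclidean plane, $\log^3Q$ may be replaced by $\log^2Q$.*

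**Proof.** Since $c(s)\le Q\cdot\mathrm{OPT}$, we may assume $Q\ge20B$. Put $\delta=2^{-13}$ and $\varepsilon=2^{-10}$.

Call a route of length $\ell$ *loose* if a narrow reordering shortens it by at least $\delta\ell/(8Q)$. If the loose routes have total length at least $\delta c(s)$, then reordering them saves $\delta^2c(s)/(8Q)$, and we are done. We therefore assume the contrary, and construct a slot transfer that saves a constant fraction of $c(s)$.

**Grouping the edges.** Discard the edges of loose routes. In each other route, of length $\ell$, discard the edges of length at most $\delta\ell/(2Q)$. The discarded edges have total length at most $2\delta c(s)$.

A remaining edge has *scale* $\rho$, an integer power of two, if its length lies in $[\rho,2\rho)$. If its route has length $\ell$, then $\rho>\delta\ell/(4Q)$, so both of its ends lie within $2Q\rho/\delta$ of the depot. Also $\rho\le\mathrm{OPT}$.

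Concatenate the optimal routes and parametrize the resulting walk by arc length $\tau\in[0,\mathrm{OPT}]$. Let $\phi(\tau)$ equal the distance to the depot at each stop, and interpolate linearly between stops. The function $\phi$ is 1-Lipschitz and vanishes at both ends.

At scale $\rho$, one cell consists of all points within $\varepsilon\rho/2$ of the depot. Divide the parameter axis into intervals of length $\varepsilon\rho/4$, and form the other cells from the remaining customers in each interval. Every cell has diameter at most $\varepsilon\rho$.

Let $n_\rho$ be the number of cells that contain an end of an edge of scale $\rho$. Apart from the depot cell, each of these satisfies $\varepsilon\rho/4\le\phi\le(2Q/\delta+1)\rho$ throughout its interval. A given $\tau$ meets this condition for $O(\log Q)$ scales. The depot cells contribute a geometric series, and so

$$\sum_\rho\rho\,n_\rho=O(\log Q)\,\mathrm{OPT}. \tag{5}$$

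Apply Lemma 1 to each route that is not loose and each scale that occurs in it. Alternative (a) would make the route loose, so every remaining edge receives a base.

For each scale and cell, repeatedly form a *group* of four edges of that scale that are based in the cell and belong to four different routes. At most $3\kappa$ edges are left over in the cell. By (5), the edges of $s$ that lie in no group have total length at most

$$L_0=2\delta\,c(s)+O(\kappa\log Q)\,\mathrm{OPT}.$$

**Served edges.** Now draw a random layout. Call a guest edge *served* if it lies in a group whose other three edges belong to hosts. Each of those three edges supplies an open slot with an end at its base: the edge itself or, if it was cut, the new edge from its base to the depot. A served edge $e$ thus owns three slots, each with an end within $\varepsilon\,d(e)$ of the base of $e$. Different served edges own different slots.

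Let $G$ be the total length of the guests and $U$ the total length of their unserved edges. By pairwise independence,

$$\mathbb E\,G=p\,c(s),\qquad \mathbb E\,U\le pL_0+3p^2c(s). \tag{6}$$

From now until (8), we condition on the guest labels. We identify the depot edges of a guest with the corresponding edges of its list.

**The cost of an insertion.** Let an item be a path of length $\ell$ from its lead $a$ to its other end $b$. Inserting it into a slot $xy$, with $a$ next to $x$, adds

$$\ell+d(x,a)+d(b,y)-d(x,y)\le\bigl[\ell+d(a,b)\bigr]+2d(a,x). \tag{7}$$

The case $x=y=0$ covers an item that forms its own route. We call the bracket the *closed length* of the item.

The closed length of a ring is at most twice the length of its block, and that of a carrier is twice the length of its edge. A given guest edge lies inside a ring block with probability at most $59/128$. Over the choice of $\alpha$, it is the first or third edge of a quadruple with probability $1/2$. It is therefore the edge of a carrier with probability $\frac12\cdot\frac18\cdot\frac12=4/128$. The closed lengths consequently have expected total at most $(63/64)G$.

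Cutting a host after customer $v$ adds at most $2d(0,v)$, and this happens with probability at most $1/Q'$. By (1), the cuts cost $O(\mathrm{OPT})$ in expectation.

It remains to place the pairs and to bound the last term of (7). For this we also fix $\alpha$ and $\beta$.

**Placing the small items.** We give each small item a *site*. The site of a single or a carrier is its lead. Pairs are treated as follows.

- If none of the three edges of the quadruple is served, the pair stays with its carrier. This adds at most twice the length of those edges.
- Otherwise the pair is separated. The site of each of its stops is the nearest stop, in list order, that is an end of a served edge of the quadruple. Ties are broken by a fixed rule. The site is reached along unserved edges.

Keeping pairs, and moving separated stops to their sites in (7), together cost at most $4U$.

At most three small items have the same site. If the site is the base of a served edge, put them in the three slots of that edge. This costs at most $6\varepsilon G$ in all. Any other small item whose site is a dummy forms its own route, at no further cost.

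Let $V'$ be the set of guest customers that are not bases of served edges. The small items with site $v\in V'$ are the requests at $v$. The offers are the open slots of rings. If such a slot is a served edge, offer it at the end that is not its base. Otherwise offer it at its first or second end, according to a fresh fair coin for its block. Offers outside $V'$ are ignored.

Each edge of the cycle through a block is an open slot with probability

$$\sigma=\frac{59}{128}\cdot\frac{253}{256}>\frac{58.3}{128}.$$

A customer $v\in V'$ lies on two edges of this cycle. Each contributes $\sigma$ to $\mathbb E\,Y_v$ if it is served, and $\sigma/2$ if it is not. Hence $\sigma\le\mathbb E\,Y_v\le2\sigma$.

The customer $v$ is a single or the lead of a carrier with probability $(53+4)/128=57/128$. It receives further requests only if it is an end of a served edge of its quadruple, and in that case $\mathbb E\,Y_v\ge3\sigma/2$. At most three stops of the quadruple can then be assigned to $v$, because the other end of that edge would be its own site. Each of them belongs to a pair with probability $8/128$. Thus

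$$\frac{\mathbb E\,X_v}{\mathbb E\,Y_v}\le\max\Bigl\{\frac{57}{58.3},\ \frac{57+24}{1.5\cdot58.3}\Bigr\}<0.98.$$

The requests and offers of a block depend only on that block's draws and coin. Lemma 2 therefore places the remaining small items at expected cost $O(\mathrm{OPT})$.

**Placing the rings.** A ring forms its own route if its lead is a dummy or its level is $J$. By (1) and (2), the expected cost is at most $2p_J\sum_vd(0,v)=O(\mathrm{OPT})$.

For each $i<J$, apply Lemma 2 to the set of all guest customers. A ring of level $i$ is a request at its lead. Each tree slot of a ring of level $i+1$ is an offer at its first end. For every guest customer $v$,

$$\mathbb E\,X_v=\frac{59}{128}\cdot\frac{p_i}B,\qquad \mathbb E\,Y_v=\frac{59}{128}\cdot\frac{2p_{i+1}}B.$$

By (2) we may take $\gamma=1/(3J)$. Different levels use different slots, and the $J$ levels together cost $O(J^2)\,\mathrm{OPT}$.

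**The total.** We have constructed a slot transfer $s'$. Given the guest labels, its expected length is at most

$$c(s)-G+\tfrac{63}{64}G+6\varepsilon G+4U+O(\log^2Q)\,\mathrm{OPT}. \tag{8}$$

Now $\frac1{64}-6\varepsilon>\frac1{128}$ and $8\delta+12p<\frac1{256}$. Substituting (6) into (8) gives

$$\mathbb E\,c(s')\le\Bigl(1-\frac p{256}\Bigr)c(s)+O(\kappa\log Q+\log^2Q)\,\mathrm{OPT}. \tag{9}$$

Some slot transfer is no longer than this expectation. Since $\kappa=O(\log^2Q)$, the general assertion follows when $C$ is large enough.

**The Euclidean case.** Base each edge at the end from which the vehicle leaves. Suppose that a route has many edges of scale $\rho$ based in one cell. Their other ends lie in a disk of radius $3\rho$. If their number exceeds a suitable constant, then two of them, $ab$ and $a'b'$, satisfy $d(b,b')\le\rho/2$.

The 2-opt move that replaces these edges by $aa'$ and $bb'$ is a narrow reordering. It saves at least $2\rho-\varepsilon\rho-\rho/2>\rho/2$, so the route is loose. We may therefore take $\kappa=O(1)$ in (9). ∎

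## 3. EXACT NEIGHBORHOOD SEARCH

A cyclic transfer must pass through distinct routes, because two changes to one route interact in both cost and feasibility. This condition makes the search NP-hard (Thompson and Orlin 1989). Slot transfers need no such condition. Their loads are bounded in advance, and insertions into different slots do not interact.

**Theorem 3.** *A shortest member of $\mathcal N(s)$ can be found in polynomial time.*

**Proof.** For narrow reorderings, treat each route separately and scan its points in their current order. After the first $t$ points, a state records the at most 22 edges that leave them, and how these edges are paired by paths through the scanned points. A transition completes the two edges at the next point, and it may close a cycle only at the last point. There are polynomially many states, so dynamic programming finds the shortest narrow reordering.

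For slot transfers, enumerate the polynomially many layouts. In a fixed layout, the ends of every item and every slot are fixed, because insertions are made only into edges. The length of a slot transfer is therefore a constant plus one term for each placement. That term is given by the left side of (7).

Form a graph with a node for each slot, ring, single, carrier and stop of a pair. Join each item to every slot that it may enter, at the cost of the cheaper direction. Join it also to a private node, at the cost of forming its own route. Finally, join the two stops of each pair to one another, at the cost of their cheaper joint insertion into the carrier.

Up to the choice of directions, the slot transfers are exactly the matchings that cover every ring, single, carrier and stop of a pair. A cheapest such matching can be found in polynomial time (Edmonds 1965). ∎

**Corollary 1.** *From any initial solution, steepest descent in $\mathcal N$ reaches length $O(\log^3Q)\,\mathrm{OPT}$ within $O(Q\log Q)$ moves, and hence in polynomial time. In the Euclidean plane it reaches $O(\log^2Q)\,\mathrm{OPT}$.*

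**Proof.** The initial length is at most $Q\cdot\mathrm{OPT}$. By Theorem 2, each move multiplies the length by at most $1-\theta/Q$ until the stated bound holds. ∎

## 4. CONCLUSION

We asked whether a neighborhood for the VRP can combine polynomial search time with a good worst-case ratio. For one depot, unit demands, metric distances and an unrestricted fleet, it can: the ratio is polylogarithmic in the capacity and independent of the number of vehicles. Such a neighborhood must be very large, since every neighborhood of polynomial size has local optima within a logarithmic factor of the trivial bound $Q$. A fixed charge per vehicle is also covered, because it can be added to the depot distances.

The constants in Theorem 2 and the degree of the polynomial in Theorem 3 are far too large for practical use, and we report no computational experiments. We have not determined whether a constant ratio is attainable. Our guarantee also does not cover unsplittable weighted demands or a fleet of fixed size, because the construction counts stops to control loads and opens additional routes.
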